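# Greedy Voting for Chromatic Correlation Clustering: Tight Bounds in the Maximum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Correlation Clustering (CCC) asks for a colored partition of an edge-colored graph with as few disagreements as possible. Xiu et al. [11] proposed for it the heuristic GreedyVote, which seeds each cluster with the best of $m$ sampled edges and grows it by voting with a threshold $\epsilon$. It performed best in their experiments, but came with no guarantee. We show that, for fixed $\epsilon\in(1/2,1)$, any $m\ge2$ and random tie-breaking among votes, its approximation ratio on graphs of maximum degree $\Delta$ is $\Theta(\Delta^{2/3})$. The lower bound needs only one color, and no other fixed threshold or tie-breaking rule avoids it. Its instances have exponential size, and we obtain $\Omega(\sqrt\Delta)$ on instances of polynomial size. For $m=1$, with the same thresholds and random ties, the ratio lies between $\tilde\Omega(\Delta^{1/4})$ and $\tilde O(\Delta^{3/5})$. Thus preferring better seeds makes the worst case polynomially worse.

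## 1 Introduction

Correlation Clustering (CC) groups objects on the basis of pairwise similarity judgments [3]. Bonchi et al. [4] extended it to relationships of several types, represented by colors. In the resulting Chromatic Correlation Clustering (CCC) problem, each cluster also receives a color, and an edge is satisfied only inside a cluster of its own color. Work on CCC has produced both approximation algorithms and fast heuristics, and the heuristics do better in experiments [2, 7, 11]. It is therefore natural to ask what these heuristics guarantee, and how far tuning can improve them.

**Related work.** Bonchi et al. [4] built clusters around random edges, with a guarantee linear in the maximum degree. Anava et al. [2] gave a 4-approximation, and Klodt et al. [7] proved that the Pivot algorithm of Ailon et al. [1] is a 3-approximation for CCC. Xiu et al. [11] contributed an LP-based 2.5-approximation and the heuristic GreedyVote.

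Their first contribution has since been improved. Fan et al. [6] reached 2.15, with a lower bound of 2.11 for their method of analysis, and Lee et al. [8] gave a 1.64-approximation using a stronger LP. GreedyVote had the fewest disagreements on eight of the nine datasets in [11], yet we know of no earlier upper or lower bound on its ratio. Related greedy rules for CC appear in Elsner and Schudy [5] and Veldt et al. [10], and Mathieu et al. [9] proved a linear bound for an online greedy merging rule.

Our upper bound borrows two general ideas: the comparison with nearly clean clusters from [3], and the charging of each iteration to the pairs it removes from [1].

**Our contributions.** We prove the following bounds for GreedyVote on graphs of maximum degree at most $\Delta$, with $\epsilon$ fixed. The parameters used in [11], $\epsilon=0.55$ and $m=10$, fall in the first two rows.

| Threshold | Samples | Ties among votes | Worst-case ratio |
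|---|---|---|---|
| $1/2<\epsilon<1$ | $m\ge2$ | random | $\Theta(\Delta^{2/3})$ |
| $1/2<\epsilon<1$ | $m\ge2$ | worst case | $\Theta(\Delta)$ |
| $0<\epsilon\le1/2$ or $\epsilon=1$ | $m\ge2$ | any rule | $\Omega(\Delta)$ |
| $1/2<\epsilon<1$ | $m=1$ | random | $\tilde\Omega(\Delta^{1/4})$ and $\tilde O(\Delta^{3/5})$ |

The lower bounds for $m\ge2$ and $\epsilon<1$ use exponentially many vertices. However, for every fixed $\epsilon\in(0,1]$, every $m$ and every tie rule, we also obtain a polynomial lower bound on instances of polynomial size. Hence no such setting achieves ratio $n^{o(1)}$ on $n$-vertex graphs.

## 2 Preliminaries

An instance is a graph $G=(V,E)$ with a coloring $\phi\colon E\to L$. A solution partitions $V$ and colors each cluster. An edge is a disagreement unless it lies inside a cluster of its own color, and a non-edge is a disagreement if it lies inside a cluster. We write OPT for the minimum number of disagreements. The ratio of an algorithm is its expected number of disagreements divided by OPT.

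GreedyVote [11, Algorithm 2] has parameters $\epsilon\in(0,1]$ and $m\ge1$. While an edge remains, it performs an iteration with two phases.

**Phase 1 (Seeding).** Sample $m$ remaining edges uniformly. The *seed* is a sampled edge $uv$ of maximum *score*
$$J(uv)=\frac{|N_c(u)\cap N_c(v)|}{|N(u)\cup N(v)|},\qquad c=\phi(uv).$$
Here $N$ is the open neighborhood in the remaining graph, and $N_c$ uses only edges of color $c$. Set $S=\{u,v\}$.

**Phase 2 (Voting).** Each $x\in S$ gives a remaining vertex $w\notin S$ one vote if $xw$ has color $c$, half a vote if it has another color, and none if it is a non-edge. While the largest total is at least $\epsilon|S|$, add a vertex attaining it and recount. Then give $S$ its most frequent internal color and remove it.

Leftover vertices become singletons. Sampling may be with or without replacement; in the latter case, all edges are taken if fewer than $m$ remain. Ties among scores are arbitrary. *Random ties* means that Phase 2 chooses uniformly among the vertices with the most votes.

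A vertex *misses* the other vertices to which it is not adjacent. Hidden constants depend only on $\epsilon$, the symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log\Delta$, and size parameters are assumed sufficiently large.

Suppose that the numerator of $J(uv)$ is $t$ and that one endpoint has degree $d$. The denominator also counts $u$ and $v$, so
$$J(uv)\le1-\frac2{t+2}\le1-\frac2{d+1}.\tag{1}$$

## 3 A Hard Instance

In this section we fix $\epsilon\in(0,1)$ and use a single color. The construction has two parts.

**Launchers.** Fix an integer $j\ge3$ with $(j+2)/(j+3)\ge\epsilon$. Let $F$ be a clique of even size $p$, let $h\ge2$, and let $\ell$ be a positive even integer with $\ell/2\le\binom{p/2}{j}$. An *$(h,\ell)$-launcher* on $F$ adds:

- a clique $H$ of size $h$, completely joined to $F$;
- an independent set $W$ of size $\ell$, completely joined to $H$;
- edges from each $w\in W$ to a $j$-element set $F_w\subset F$.

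The sets $F_w$ are distinct. Half of them lie in one half of $F$, and the rest lie in the other half. No other edge meets $H\cup W$. The edges inside $H$ are called *triggers*. They have score $1-2/(h+p+\ell)>1-2/\ell$.

**The grid.** Let $A\ge\max\{3/\epsilon,\,3/(1-\epsilon)\}$ be an even constant. Let $q$ be large and $p=Aq$. Choose
$$(h,\ell)=(2,2q^2)\qquad\text{or}\qquad(h,\ell)=(q,8p).\tag{2}$$
In both cases $\ell\ge8p$ and $h\ell=O(q^2)$. Arrange vertices in a grid with $q$ rows and $N=q\ell$ columns, and make each row a clique. Join each column completely to its own new clique $F$ of size $p$, and attach an $(h,\ell)$-launcher to that clique.

A good solution uses the rows as clusters and pays $O(q^2)$ per column. A trigger, however, makes GreedyVote remove a column, which cuts about $qN$ edges. To make triggers win Phase 1, we will add many isolated cliques whose scores lie between those of the triggers and those of all other edges. This gives our first theorem. The second shows that its exponent is tight.

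**Theorem 3.1.** *Fix $\epsilon\in(0,1)$. For every large $\Delta$, there is a one-color instance of maximum degree at most $\Delta$ on which GreedyVote has ratio $\Omega(\Delta^{2/3})$, for every $m\ge2$ and every tie rule. It has $\exp(O(\Delta^{4/3}))$ vertices. There is also such an instance with $\Delta^{O(1)}$ vertices and ratio $\Omega(\sqrt\Delta)$.*

**Theorem 3.2.** *Fix $\epsilon\in(1/2,1)$, and consider instances of maximum degree at most $\Delta$ with any number of colors. With random ties, GreedyVote has ratio $O(\Delta^{2/3})$ for every $m\ge1$, and ratio $O(\Delta^{3/5}\log^{2/5}\Delta)$ for $m=1$. With arbitrary ties, it has ratio $O(\Delta)$.*

## 4 Lower Bound Analysis

### 4.1 Overview

Consider the growth of $S$ from a trigger. A vertex adjacent to all of $S$ has the largest possible vote, so $S$ first becomes a maximal clique. This clique is either $H\cup F$ or $H\cup F_w\cup\{w\}$ for some $w\in W$.

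In the second case, each vertex of $F\setminus S$ misses only $w$ in $S$, so it passes the threshold by the choice of $j$. Any other vertex of $W$ misses both $w$ and a vertex of $F_w$. Any vertex outside $H\cup F\cup W$ misses all of $H$. These facts persist as vertices of $F$ are added, which proves the following.

**Lemma 4.1.** *Under any tie rule, a cluster seeded by a trigger of an intact launcher at some point equals $H\cup F$ together with at most one vertex of $W$.*

The next lemma controls Phase 1. Its proof is in Section 4.2.

**Lemma 4.2.** *Let $G$ be a one-color graph with $M$ edges, some of them designated as triggers, and let $g,\tau\ge1$ and $\ell\ge3$ be integers. Suppose that, after any sequence of fewer than $g$ iterations all seeded by triggers,*

- *at least $\tau$ triggers remain, and all remaining triggers have score above $1-2/\ell$;*
- *every other remaining edge has score below $1-2/\ell$.*

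*Add $P=\lceil(8M^2+1)\exp(16g\ell^2/\tau)\rceil$ isolated $\ell$-cliques. Then, for every $m\ge2$, the first $g$ seeds chosen in $G$ are triggers with probability at least $1/2$.*

*Proof of Theorem 3.1.* The grid instance has maximum degree $\Theta(N)$. Take the rows as clusters and all other vertices as singletons. This shows that
$$\mathrm{OPT}=O\big(N(h\ell+q^2)\big)=O(Nq^2).$$
Adding isolated $\ell$-cliques preserves both bounds.

Suppose that a trigger is the seed. From the state given by Lemma 4.1 onward, each unchosen vertex of its column has $p$ votes. Every other candidate has at most $h+j<\epsilon p$ votes. Since $\epsilon(p+h+1+q)\le p$, the whole column is added, and then growth stops. Apart from isolated vertices, what remains is the same construction with one column fewer.

With $N'\le N$ columns left, a row edge has score
$$1-\frac{2p+2}{N'+2p}<1-\frac2\ell,$$
because $(p+1)\ell>q\ell+2p$. Every other non-trigger edge has an endpoint in some $F\cup W$, of degree at most $p+2q+\ell/2<\ell-1$. By (1), its score is also below $1-2/\ell$.

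Lemma 4.2 therefore applies with $g=N/2$ and $\tau=\frac N2\binom h2$. With probability at least $1/2$, half of the columns are separated from the other half, at cost at least $qN^2/4$. The ratio is thus $\Omega(N/q)=\Omega(\ell)$.

Take $q$ as large as the degree bound allows. The first choice in (2) gives $\ell=\Theta(\Delta^{2/3})$ and $P=\exp(O(\ell^2))$. The second gives $\ell=\Theta(\sqrt\Delta)$ and $g\ell^2/\tau=O(1)$, so $P=O(M^2)$. ∎

### 4.2 More Detailed Analysis

*Proof of Lemma 4.2.* The added edges have score exactly $1-2/\ell$. Put $P_0=8M^2$, and note that $g,\tau\le M$. Watch the run until one of the following occurs:

(a) $g$ triggers have been seeds;

(b) a non-trigger edge of $G$ is a seed;

(c) only $P_0$ added cliques remain.

In a watched iteration with $i$ added cliques left, the number of edges is between $i$ and $i\ell^2$. Event (b) requires all samples to be non-trigger edges of $G$. Since $m\ge2$, this has probability at most $(M/i)^2$. At most $g$ watched iterations use a trigger, and for each $i$ at most one does not. Hence
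$$\Pr[\text{(b)}]\le\frac{gM^2}{P_0^2}+\sum_{i>P_0}\frac{M^2}{i^2}\le\frac14 .$$

For $i=P,\dots,P_0+1$, let $Y_i$ indicate that the first watched iteration with $i$ added cliques uses a trigger. Set $Y_i=1$ if there is no such iteration. The seed is a trigger whenever a trigger is sampled, so $Y_i=1$ with conditional probability at least $\tau/(i\ell^2)$. Thus $\sum_iY_i$ stochastically dominates a sum of independent Bernoulli variables with mean at least
$$\frac\tau{\ell^2}\ln\frac{P+1}{P_0+1}\ge16g.$$
Event (c) requires $\sum_iY_i<g$. By Chebyshev's inequality, this has probability at most $1/4$. ∎

If $m\ge M\ln(2g)$, no cliques need to be added, since each iteration then fails to sample a trigger with probability at most $e^{-m/M}\le1/(2g)$. The same holds if every edge is scored. So always choosing the best seed gives ratio $\Omega(\Delta^{2/3})$ already on instances of polynomial size.

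## 5 Performance Analysis

### 5.1 Overview

We now prove Theorem 3.2, so $1/2<\epsilon<1$. Fix an optimal solution. Call its clusters *blocks*, its disagreements *noisy* pairs, and all other pairs *clean*. A clean edge lies inside a block and has that block's color. A block has at most $2\Delta+1$ vertices, since otherwise making one of them a singleton would lower the cost.

Let $B_K$ be the initial number of noisy pairs meeting block $K$, so that $\sum_KB_K\le2\,\mathrm{OPT}$. The following notation refers to the graph at the start of an iteration.

- A block $K$ is identified with its remaining part, and $n_K=|K|$.
- $\beta(u)$ is the number of noisy pairs containing $u$.
- $b(S)$ is the number of noisy pairs meeting $S$, and $b_K(S)$ counts those among them that also meet $K$.
- For the cluster $S$ that is created, $\mathrm{cost}(S)$ is the number of the algorithm's disagreements that meet $S$.

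Over all iterations, the values $b(S)$ sum to at most OPT, and the values $\mathrm{cost}(S)$ sum to the algorithm's cost.

We first show that an iteration costs $O(b+\Delta\sqrt b)$, where $b=b(S)$. This suffices when $b\ge\Delta^{2/3}$. Among the other iterations, random ties make those with high-scoring seeds unlikely to go wrong. Low-scoring seeds may go wrong, but large blocks with little noise disappear before many such seeds are chosen.

### 5.2 More Detailed Analysis

**Lemma 5.1.** *Let $S$ be a cluster created under any tie rule, and let $b=b(S)$. There is a set $X\subseteq S$ with $|X|=O(\sqrt b)$ such that either $X=S$, or $X=S\setminus K^*$ for a block $K^*$ with $|S|\,|K^*\setminus S|=O(b)$.*

*Proof.* If $b=0$, the seed is clean, no vertex outside its block gets a vote, and all vertices of the block get full votes. So $S$ is that block, and we take $X=\emptyset$.

Otherwise, put $\eta=(\epsilon-1/2)/2$ and $r=\lceil2\sqrt b/\eta\rceil$. List $S$ in order of insertion as $x_0,\dots,x_{s-1}$. If $s\le4r/(1-\epsilon)$, take $X=S$. Assume from now on that $s$ is larger.

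Call an index $i\ge r$ *regular* if $x_i$ forms fewer than $\eta i$ noisy pairs with its predecessors. At most $b/(\eta r)\le\eta r/4$ indices $i\ge r$ are not regular. For $i\ge r$, the vertex $x_i$ has at least $\epsilon i$ neighbors among its predecessors. Hence, for regular $i$, the block of $x_i$ contains more than $(\epsilon-\eta)i=(1/2+\eta)i$ predecessors.

Consecutive regular indices $i<i'$ satisfy $i'\le i+1+\eta r/4\le(1+\eta)i$. The blocks of $x_i$ and $x_{i'}$ then each contain more than half of the predecessors of $x_{i'}$, so they coincide. Thus all vertices with regular index lie in one block $K^*$, and $X=S\setminus K^*$ satisfies $|X|\le2r\le(1-\epsilon)s/2$.

The color of $K^*$ is the seed's color, since otherwise a vertex with regular index $i$ would have had fewer than $i/2+\eta i<\epsilon i$ votes. At termination, each vertex of $K^*\setminus S$ has fewer than $\epsilon s$ votes. It therefore forms more than $|S\cap K^*|-\epsilon s\ge(1-\epsilon)s/2$ noisy pairs with $S$. This gives $s|K^*\setminus S|\le2b/(1-\epsilon)$. ∎

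Define $D_{K^*}=|X|\,|S\cap K^*|$ if $K^*$ exists, and $D_K=|S\cap K|\,n_K$ for every other block. The most frequent color is the best color for $S$, so we may bound its cost using the color of $K^*$, or any color if $X=S$. A clean pair can then disagree only if it lies inside $S$ and meets $X$, or is an edge of a block leaving $S$. Consequently, for every $y\ge0$,
$$\mathrm{cost}(S)\le O(b)+\sum_KD_K,\qquad\sum_{K:\,n_K\le y}D_K\le2|X|y=O(y\sqrt b).\tag{3}$$
In particular, $\mathrm{cost}(S)=O(b+\Delta\sqrt b)=O(\Delta b)$. This proves the last claim of Theorem 3.2. From now on, ties are random.

**Lemma 5.2.** *Condition on the seed being a clean edge $uv$ of block $K$, and put $k=n_K$.*

*(a) If $S\subseteq K$, then $b_K(S)\ge(1-\epsilon)|S||K\setminus S|$ and $\mathrm{cost}(S)=O(b(S))$.*

*(b) $\Pr[S\not\subseteq K\text{ and }b_K(S)<k/6]\le3\beta(u)/k$.*

*Proof.* For (a), each vertex of $K\setminus S$ was rejected, so it forms more than $(1-\epsilon)|S|$ noisy pairs with $S$. Moreover, $\mathrm{cost}(S)\le b(S)+|S||K\setminus S|$.

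For (b), call a vertex outside $K$ *light* if it has fewer than $k/6$ neighbors in $K$. Call an intermediate cluster $T$ *calm* if $T\subseteq K$, $|T|<k/3$ and $b_K(T)<k/6$.

Suppose that the event occurs. Let $z$ be the first vertex added from outside $K$, and let $T$ be the cluster just before. All edges from $z$ to $K$ are counted by $b_K(S)$, so $z$ is light. It has more than $|T|/2$ neighbors in $T$, so $|T|<k/3$. Thus $T$ and all earlier intermediate clusters are calm.

At a calm $T$, more than $k/2$ vertices of $K\setminus T$ have the full vote $|T|$. So the next vertex has the full vote, and any particular vertex is chosen with probability at most $2/k$.

Now fix a light vertex $z$. To be added to a calm cluster of size $2+i$, it must be adjacent to $u$ and to the $i$ vertices chosen so far. Each of those choices is a neighbor of $z$ in $K$ with conditional probability at most $(k/6)(2/k)=1/3$. So $z$ is added to a calm cluster with probability at most $\sum_{i\ge0}3^{-i}\cdot2/k=3/k$. Finally, $u$ has at most $\beta(u)$ neighbors outside $K$. ∎

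We next bound how long large blocks survive. Set
$$\lambda=\begin{cases}\Delta^{2/3}&\text{if }m\ge2,\\ \Delta^{3/5}\ln^{2/5}\Delta&\text{if }m=1,\end{cases}\qquad\mu=(\Delta/\lambda)^2.$$
Then $1\le\sqrt\mu\le\lambda$, and $\mu=\lambda$ when $m\ge2$. Call an edge *high* if its score is at least $1-1/(4\lambda)$. Call a block *active* if $n_K\ge16\max\{\lambda,\sqrt{\lambda B_K}\}$.

Condition on the history before iteration $t$. For $m=1$, let $\rho_t$ be the common probability with which each edge becomes the seed. For $m\ge2$, let $\rho_t$ be the largest such probability among edges that are not high, or $0$ if there are none.

Every high edge $e'$ becomes the seed with probability at least $\rho_t$. Indeed, take a sample in which a non-high edge $e$ can win, and replace $e$ by $e'$. This is an injection into the samples in which $e'$ must win. We use $\sigma_t=\rho_1+\dots+\rho_t$ as a clock.

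**Lemma 5.3.** *There is $\theta=O(\ln\Delta/\lambda)$ such that each block $K$ has the following property with probability $1-O(\Delta^{-2})$: at every iteration $t$ at which $K$ is active, $n_K\sigma_t\le\theta$.*

*Proof.* Let $K$ be active, with $k=n_K$. Since $\sum_{u\in K}\beta(u)\le2B_K\le k^2/(128\lambda)$, at least $k/2$ vertices of $K$ have $\beta(u)\le k/(64\lambda)$. They span at least $k^2/8-k/4-B_K\ge k^2/10$ clean edges. Each such edge $uv$ is high, because
$$J(uv)\ge\frac{k-2-\beta(u)-\beta(v)}{k+\beta(u)+\beta(v)}\ge1-\frac1{8\lambda}-\frac1{16\lambda}.$$

Call the iteration a *hit* if $S=K$ or $b_K(S)\ge(1-\epsilon)k/6$. By the two parts of Lemma 5.2, each of the above seeds produces a hit with probability at least $1/2$. Hence a hit has conditional probability at least $\rho_tk^2/20$.

Fix an integer $y\ge16\max\{\lambda,\sqrt{\lambda B_K}\}$. The iterations with $n_K\ge y$ form an initial segment of the run. Each noisy pair is removed only once, so this segment contains at most $1+6B_K/((1-\epsilon)y)=O(y/\lambda)$ hits.

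Let $I_t$ indicate a hit. Any indicator $I$ satisfies $\mathbb E[e^{-I}]\le e^{-\mathbb E[I]/2}$. So the process
$$\exp\Big(\sigma_ty^2/40-\sum_{i\le t}I_i\Big),$$
stopped at the end of the segment, is a supermartingale starting at 1. By Markov's inequality, with probability at least $1-\Delta^{-3}$, the final clock value $\sigma$ of the segment satisfies $\sigma y^2/40\le O(y/\lambda)+3\ln\Delta$. As $y\ge\lambda$, this gives $y\sigma=O(\ln\Delta/\lambda)$. A union bound over $y\le2\Delta+1$ completes the proof. ∎

Call an iteration *contained* if its seed is clean and $S$ lies in the seed's block. Call it *stray* if it is not contained and $b(S)<\mu$.

**Lemma 5.4.** *At every iteration, $\sum_e\Pr[\text{stray}\mid\text{the seed is }e]=O(\mu\cdot\mathrm{OPT})$, where $e$ ranges over the remaining edges.*

*Proof.* Noisy edges contribute at most OPT. A block with $n_K\le6\min\{\mu,B_K\}$ has at most $36\mu B_K$ edges. In any other block, a stray iteration from a clean seed has $S\not\subseteq K$ and $b_K(S)\le\min\{\mu,B_K\}<n_K/6$. By Lemma 5.2(b), the clean edges of that block contribute at most $\sum_{u\in K}3\beta(u)\le6B_K$. ∎

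*Proof of Theorem 3.2.* A contained iteration costs $O(b(S))$ by Lemma 5.2(a). By (3), an iteration with $b=b(S)\ge\mu$ costs $O(b+\Delta b/\sqrt\mu)=O(\lambda b)$. These costs total $O(\lambda\cdot\mathrm{OPT})$, so only stray iterations remain.

**Seeds with probability above $\rho_t$.** Such a seed $uv$ exists only for $m\ge2$, and it is high. By (1), its endpoints have at least $7\lambda$ common neighbors in its color. If the iteration can be stray, fewer than $\mu=\lambda$ noisy pairs meet $\{u,v\}$. Then more than $6\lambda$ of these neighbors are joined to both endpoints by clean edges. So $uv$ is a clean edge of a block with $n_K\ge6\lambda$.

By Lemma 5.2(b), the iteration is stray with probability at most $\beta(u)/(2\lambda)$. It then costs $O(\Delta\sqrt\mu)=O(\lambda^2)$. Its expected stray cost is therefore $O(\lambda\beta(u))$. Since $\beta(u)\le b(S)$ always holds, these costs total $O(\lambda\cdot\mathrm{OPT})$.

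**Seeds with probability at most $\rho_t$.** By (3), it suffices to bound the terms $D_K$. We distinguish three cases.

*Case 1: $n_K<16\lambda$.* By (3), these terms sum to $O(\lambda\sqrt b)=O(\lambda b)$ in each iteration.

*Case 2: $n_K\ge16\lambda$, and either $K$ is inactive or $n_K\sigma_t>\theta$.* Since $|X|=O(\sqrt\mu)=O(n_K)$, we have $D_K=O(|S\cap K|\,n_K)$. The sets $S\cap K$ are disjoint across iterations. So, for a fixed block, the terms with $n_K\le y$ total $O(y^2)$.

An inactive block in this case has $n_K<16\sqrt{\lambda B_K}$, so its terms total $O(\lambda B_K)$. By Lemma 5.3, the terms of an active block have expected total $O(\Delta^2)\cdot O(\Delta^{-2})=O(1)$. This is $O(B_K)$ when $B_K\ge1$. A block with $B_K=0$ is an isolated monochromatic clique and never meets a stray cluster. Thus Case 2 contributes $O(\lambda\cdot\mathrm{OPT})$.

*Case 3: $K$ is active and $n_K\sigma_t\le\theta$.* Define $f(\sigma)=\min\{2\Delta+1,\theta/\sigma\}$ for $\sigma\le\theta$, and $f(\sigma)=0$ otherwise. Then $n_K\le f(\sigma_t)$, so by (3) these terms sum to $O(\sqrt\mu f(\sigma_t))$ in a stray iteration.

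By Lemma 5.4, iteration $t$ is stray with a seed of the present kind with conditional probability $O(\rho_t\mu\cdot\mathrm{OPT})$. The values $\rho_t$ and $\sigma_t$ are determined before iteration $t$. As $f$ is nonincreasing, every run satisfies
$$\sum_t\rho_tf(\sigma_t)\le\int_0^\infty f(\sigma)\,d\sigma=\theta\big(1+\ln(2\Delta+1)\big).$$
So Case 3 contributes $O(\mu^{3/2}\ln^2\Delta/\lambda)\cdot\mathrm{OPT}$ in expectation.

Altogether, the ratio is $O(\lambda+\Delta^3\ln^2\Delta/\lambda^4)$. This is $O(\lambda)$ for both choices of $\lambda$. ∎

## 6 Other Parameter Settings

We first show that the $O(\Delta^{2/3})$ bound fails for all other thresholds, and that it can fail without random ties. All instances in this section have one color.

**Theorem 6.1.** *For fixed $\epsilon$, GreedyVote has worst-case ratio $\Omega(\Delta)$ in each of the following cases:*

*(a) $\epsilon=1$, with any $m$ and any tie rule;*

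*(b) $0<\epsilon\le1/2$ and $m\ge2$, with any tie rule;*

*(c) $1/2<\epsilon<1$ and $m\ge2$, with ties broken by a suitable fixed vertex order.*

*Proof.* Each instance below has $\Delta=\Theta(N)$ and $\mathrm{OPT}=O(N)$. We show that the expected cost is $\Omega(N^2)$.

(a) Take an $N$-clique minus a perfect matching. Every output cluster is a clique, so it has at most $N/2$ vertices. Hence $\Omega(N^2)$ edges are cut.

(b) Take two cliques $\{a_1,\dots,a_N\}$ and $\{b_1,\dots,b_N\}$, and let $r=\lceil\sqrt N\rceil$. Join $a_i$ to $b_k$ if $|i-k|\le2$ or $i,k\le r$. Attach a $(2,4N)$-launcher to $F=\{a_i,b_i:i\le r\}$. Every non-trigger edge has an endpoint of degree at most $3N+O(\sqrt N)$. So Lemma 4.2 applies with $\ell=4N$ and $g=\tau=1$.

Suppose that the trigger is the first seed in this graph. By Lemma 4.1, $S$ comes to consist of prefixes $a_1,\dots,a_i$ and $b_1,\dots,b_k$ with $i=k=r$, and at most three further vertices. Whenever $i,k\ge r$ and $|i-k|\le1$, the vertex $a_{i+1}$ has $k+2$ votes, strictly more than any later $a$-vertex or any vertex of $W$. Symmetrically, $b_{k+1}$ has $i+2$ votes. So a shortest prefix is extended, by a vertex with $\max\{i,k\}+2\ge|S|/2$ votes. By induction, the two cliques are merged, at cost $N^2-O(N)$.

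(c) Let $4\mid N$. Split an $N$-clique into pairs, and extend each pair to a 4-clique with two private vertices. Break ties in favor of private vertices, and designate the pairs as triggers. A trigger grows to its 4-clique and stops, since $2<4\epsilon$.

With $N'\ge N/2$ clique vertices left, triggers have score $1-2/(N'+2)$. Other edges of the large clique have score $1-6/(N'+4)$, and the remaining edges have score at most $1/2$. Apply Lemma 4.2 with $\ell=N/2$, $g=N/4$ and $\tau=1$. With probability at least $1/2$, at least $N^2/4$ edges are cut. ∎

Finally, uniformly random seeds do not give a subpolynomial ratio either.

**Theorem 6.2.** *Fix $\epsilon\in(0,1)$ and let $m=1$. There are instances with $O(\Delta)$ vertices on which GreedyVote has ratio $\Omega(\Delta^{1/4}/\sqrt{\log\Delta})$ under any tie rule.*

*Proof.* Let $k=2^d$. Let $U$ be a complete $k$-partite graph in which each part has $k$ vertices, labeled by the $d$-bit strings. Add a set $T$ of $4kd$ *blockers*, each adjacent to all of $U$ except as follows.

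- For each part, bit position and bit value, one *bit blocker* misses the vertices of that part with that value in that position. Its *width* is 1.
- For each dyadic interval $I\subsetneq\{1,\dots,k\}$, there are $2|I|$ blockers of width $|I|$ that miss the parts indexed by $I$.

Put $r=\lceil k^{3/2}\sqrt d\,\rceil$, so that $r\ge|T|+k$. Add a set $Z$ of $r$ vertices and a clique $Q$ of $k^2$ vertices. Choose $Q_0\subset Q$ of size $\lceil2/(1-\epsilon)\rceil r$, and make $Y=T\cup Z\cup Q_0$ a clique. Give the vertices of $Z\cup Q_0$ width $k$.

The number of vertices and the maximum degree are $\Theta(k^2)$. Using $U$ and $Q$ as clusters, and singletons elsewhere, shows that $\mathrm{OPT}=O(k^3d+r^2)=O(r^2)$.

With probability $1/2-o(1)$, the first seed lies in $U$. Then $S$ first becomes a maximal clique, which lies in $U\cup T$ and has at most one vertex per part. By maximality, it contains every bit blocker that misses no vertex of $S\cap U$. Two facts follow.

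- $S$ contains at least $kd$ blockers.
- Each $y\in U\setminus S$ misses at least two vertices of $S$. If its part contains some $x\in S$, it misses $x$ and a blocker for a bit in which $x$ and $y$ differ. Otherwise, it misses $d$ bit blockers.

We claim that the rest of $Y$ is added next. Assume that only vertices of $Y$ have been added since the maximal clique was reached, and let $w$ be the smallest width in $Y\setminus S$. A vertex of that width misses at most $w\le k\le(1-\epsilon)|S|$ vertices of $S$, so growth continues. A vertex of $Q\setminus Q_0$ misses at least $kd>w$ vertices. A vertex of $U\setminus S$ misses at least two if $w=1$. If $w\ge2$, it misses at least
$$d+2(1+2+\dots+w/2)>w$$
blockers in $S$. So the next vertex lies in $Y$, which proves the claim.

From then on, a vertex of $Q\setminus S$ misses at most $k+|T|+r\le2r\le(1-\epsilon)|S|$ vertices of $S$. A vertex of $U\setminus S$ misses all of $Z\cup Q_0$, which is larger. So all of $Q$ is added, and the non-edges between $Z$ and $Q\setminus Q_0$ cost $\Omega(rk^2)$. The ratio is $\Omega(k^2/r)=\Omega(\sqrt{k/d})$. ∎

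## 7 Conclusion

We have determined the worst-case ratio of GreedyVote as a function of the maximum degree, in the parameter range for which it was proposed. For fixed $\epsilon\in(1/2,1)$, $m\ge2$ and random ties, the ratio is $\Theta(\Delta^{2/3})$. A larger sample, another fixed threshold or another tie rule cannot lower this order. Discarding the seed score does lower it, although the ratio remains polynomial.

Two gaps are left. For $m=1$, the exponent lies between $1/4$ and $3/5$. For constant $m\ge2$ on instances of polynomial size, it lies between $1/2$ and $2/3$.
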